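# No chattering of extremal facets in one-dimensional optimal control of singular Allen–Cahn equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time-continuous Allen–Cahn equation with total variation diffusion and a double obstacle on an interval, with or without an additional linear diffusion. The control is distributed and unconstrained, the cost is quadratic, the target is any square-integrable function, and the initial value lies in the domain of the governing subdifferential. Non-optimal controls, even smooth ones, can create and destroy extremal facets (flat local maxima and minima) infinitely often. We prove that locally optimal controls cannot: the number of such events is bounded in terms of the data. Between these events the facet endpoints have bounded variation, outside a countable set of times. Facets are born and annihilated with non-zero relative speed, and the optimal control is discontinuous whenever their number increases. The distribution in the limiting adjoint equation is the sum of a finite measure and the spatial derivative of a finite measure, and it need not be an integrable function of time. The proofs rest on an $L^1$ flux estimate for one-dimensional parabolic equations whose constant does not depend on the conductivity.

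*AMS Subject Classification:* 35K67, 35R35, 49K20, 49N60.
*Keywords:* optimal control, singular diffusion, facets, finite switching, limiting optimality condition.

## Introduction

Fix $L,T\in(0,\infty)$, and write $\Omega:=(-L,L)$, $Q:=(0,T)\times\Omega$, $X:=L^2(\Omega)$ and $Y:=H^1(\Omega)$. This paper describes the optimal trajectories of

$$
\begin{cases}
\partial_t w-\partial_x\Big(\dfrac{\partial_x w}{|\partial_x w|}+\nu^2\partial_x w\Big)+\partial I_{[-1,1]}(w)+g(w)\ni u&\text{in }Q,\\
\text{zero flux at }x=\pm L,\qquad w(0)=w_0 .
\end{cases}\tag{AC}
$$

In the phase transition model behind (AC), $w$ is the order parameter and $u$ is the relative temperature. The indicator function $I_{[-1,1]}$ confines $w$ between the pure phases, and $\nu\ge0$. The singular diffusion flattens the local extrema of $w(t)$ into intervals, which we call *extremal facets*. With $Su$ denoting the solution of (AC), the control problem is the following.

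**(OP)** Minimize $\displaystyle\mathcal J(u):=\frac M2|Su-w^{\rm ad}|_{L^2(Q)}^2+\frac12|u|_{L^2(Q)}^2$ over $u\in L^2(Q)$.

Ohtsuka, Shirakawa and Yamazaki [14, 15] derived optimality conditions for problems of this type by regularization. Their adjoint equation contains an unidentified distribution $\zeta^\circ$, which formally involves the derivatives of the sign function and of $\partial I_{[-1,1]}$. Kubota [12] singled out the description of $\zeta^\circ$ as an unfinished issue. For the time-discrete problem with $\nu>0$, he showed that $\zeta^\circ$ is supported in $\{\partial_xw=0\}$.

This places the difficulty on the flat parts of the state, but does not say how they move. In continuous time, facets might appear and disappear infinitely often, as they do for some smooth controls (Remark 1). The first question is whether optimality excludes such chattering. The second is what happens to the control and to $\zeta^\circ$ when a facet appears.

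Existing theories do not seem to answer these questions. For the unforced singular diffusion equation the number of facets does not increase (see [13] and its references), but forcing destroys this monotonicity. The sensitivity analysis of parabolic obstacle problems [6, 8] does not treat a singularity in the gradient. The closest results we know are those of Ambrosio, Baradat and Brenier [1] and Colombo [9]. They prove finiteness of the number of shocks for minimizers of certain actions $\int|\dot\gamma|^2+|\nabla f(\gamma)|^2$ in finite dimensions, where $f$ is built from a finite set of points. Problem (OP) also reduces to an action of this kind, with a tracking term. Here, however, the state space is infinite-dimensional, and the discontinuities of the potential depend on facet lengths that vary continuously.

Assume that $g\in C^1$, that $w^{\rm ad}\in L^2(Q)$, and that $w_0$ lies in the domain of the operator in (AC). Our results are as follows. The first four hold for every local minimizer of (OP).

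- **Main Theorem 1.** The pattern of extremal facets changes only finitely many times, with a bound depending only on the data.
- **Main Theorem 2.** Outside a countable set of times, the facet endpoints have bounded variation and the control is given on each facet by an explicit formula. Facets are created and annihilated transversally.
- **Main Theorem 3.** The control is discontinuous at each passage to a different pattern with at least as many facets.
- **Main Theorem 4.** $\zeta^\circ=-\partial_xq+\mu$ with finite measures $q$ and $\mu$. If $\nu>0$, they are supported in $\{\partial_xw=0\}$ and $\{|w|=1\}$, respectively.
- **Main Theorem 5.** If $g(0)=0$ and $w_0=0$, suitable weights and smooth targets force global minimizers to create facets arbitrarily many times. In these examples $\zeta^\circ\notin L^1(0,T;Y^*)$.

The proof has three ingredients. First, the time-reversal symmetry of the action supplies a forward companion of the adjoint state. Second, our Key-Theorem bounds the fluxes of both states independently of the regularization. This makes the primitive of the facet curvature a function of bounded variation in time, and each change of pattern uses a fixed amount of that variation. Third, a needle variation excludes tangential collisions of facets.

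Sections 1 and 2 contain preliminaries and auxiliary results. The theorems are stated in Section 3. Section 4 proves the Key-Theorem, and Sections 5–9 prove Main Theorems 1–5.

## 1. Preliminaries

**Basic notations.** We write $|\cdot|_E$ for the norm of a space $E$, $(\cdot,\cdot)$ for the inner product of $X$, and $\chi_A$ for a characteristic function. We put
$$\mathcal Iz(x):=\int_{-L}^xz .$$
The derivative of $z\in BV(\Omega)$ is the measure $Dz$. When $\nu=0$, every term carrying a factor $\nu$ is omitted.

**Convex energies.** Let
$$\Phi(z):=|Dz|(\Omega)+\frac{\nu^2}2|\partial_xz|_X^2,\qquad \mathcal K(z):=\int_\Omega I_{[-1,1]}(z)\,dx,\qquad\Psi:=\Phi+\mathcal K .$$
The domain of $\Phi$ is $Y$ if $\nu>0$, and $BV(\Omega)$ if $\nu=0$. Equation (AC) means $\partial_tw+\partial\Psi(w)+g(w)\ni u$ in $X$. We use three known facts.

**(Fact 1)** We have $\partial\Psi=\partial\Phi+\partial\mathcal K$. For $z\in D(\Phi)$, the inclusion $\eta\in\partial\Phi(z)$ holds if and only if $\nu^2\partial_xz\in H_0^1(\Omega)$ and $\eta=-\partial_x\varpi-\nu^2\partial_x^2z$, where
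$$\varpi\in H_0^1(\Omega),\qquad|\varpi|\le1,\qquad\varpi\,Dz=|Dz|.\tag{1.1}$$
See [12, Proposition 1 and Key-Theorem] for $\nu>0$, and [3] for $\partial\Phi$ when $\nu=0$. In both cases the sum rule follows from [7, Proposition 2.17], because truncation at $\pm1$ does not increase $\Phi$.

**(Fact 2)** ([7, Chapter III].) Let $g$ be Lipschitz, $w_0\in D(\Psi)$ and $u\in L^2(Q)$. Then (AC) has a unique solution $w=Su\in H^1(0,T;X)$. The function $\Psi(w)$ is absolutely continuous, and $\frac d{dt}\Psi(w)=(\eta,\partial_tw)$ for every selection $\eta\in L^2(Q)$ of $\partial\Psi(w)$.

**(Fact 3)** ([4, Chapter 3]; see also [12, Section 1].) Suppose that nonnegative convex functions $\psi_\varepsilon$ converge to $\psi$ on $X$ in the sense of Mosco. Then the resolvents of their subdifferentials converge strongly. If $z_\varepsilon\to z$ and $\partial\psi_\varepsilon(z_\varepsilon)\ni\eta_\varepsilon\rightharpoonup\eta$, then $\eta\in\partial\psi(z)$ and $\psi_\varepsilon(z_\varepsilon)\to\psi(z)$. The time integrals of the $\psi_\varepsilon$ converge in the sense of Mosco on $L^2(0,T;X)$.

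## 2. Auxiliary results

Let $z\in D(\partial\Psi)$ be non-constant, and let $\Sigma^\pm$ be the supports of the positive and negative parts of $Dz$. Any $\varpi$ satisfying (1.1) equals $\pm1$ on $\Sigma^\pm$. Hence these are disjoint compact subsets of $\Omega$. For a component $(a,b)$ of $\Omega\setminus(\Sigma^+\cup\Sigma^-)$, the integer $\theta:=\varpi(a)-\varpi(b)$ does not depend on the choice of $\varpi$.

**Definition 1.** Such a component is an *extremal facet*, or simply a *facet*, if $\theta\ne0$. Otherwise it is a *plateau*.

The sum of $\theta^2/(b-a)$ over the components is at most $|\partial_x\varpi|_X^2$, so there are finitely many facets. We list them from left to right as $F_j=(a_j,b_j)$, $j=1,\dots,n$. Their lengths are $\ell_j$, their integers are $\theta_j$, and their heights are $h_j:=z|_{F_j}$. The *pattern* of $z$ is $(\theta_1,\dots,\theta_n)$.

We have $n\ge2$, $a_1=-L$ and $b_n=L$. Each *gap* $G_j:=[b_j,a_{j+1}]$ meets only one of the sets $\Sigma^\pm$, since otherwise a closest pair of points would bound another facet. So the gaps are alternately rising and falling, and the signs of the $\theta_j$ alternate. A facet is a local maximum if $\theta_j>0$ and a local minimum if $\theta_j<0$. The pattern is determined by $n$ and $\operatorname{sgn}\theta_1$.

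The endpoints of a gap belong to the support of $Dz$. Thus $h_j\ne h_{j+1}$, and $z$ lies strictly between these heights inside $G_j$. Consequently, every $\xi\in\partial\mathcal K(z)$ satisfies
$$\xi=0\ \text{ a.e. on the gaps},\qquad\theta_j\xi\ge0\ \text{ a.e. on }F_j.\tag{2.1}$$

For constant $z$ we set $n=1$, $F_1=\Omega$ and $\theta_1=0$.

Let $\varpi[z]\in H_0^1(\Omega)$ equal $1$ on rising gaps and $-1$ on falling gaps, and be affine on facets. Let $\lambda_j$ be the point of the cone $\partial I_{[-1,1]}(h_j)$ closest to $-\theta_j/\ell_j-g(h_j)$. Define
$$c_j:=\frac{\theta_j}{\ell_j}+\lambda_j,\qquad\lambda[z]:=\sum_j\lambda_j\chi_{F_j},\qquad\kappa[z]:=-\partial_x\varpi[z]+\lambda[z]=\sum_jc_j\chi_{F_j}.$$
Then
$$\lambda_j\big(c_j+g(h_j)\big)=0,\qquad\text{and}\qquad(\operatorname{sgn}\theta_j)\,c_j\ell_j\ge1\ \text{ if }n\ge2.\tag{2.2}$$

Without the obstacle and $g$, the next lemma is the familiar formula for the minimal section; cf. [13, Proposition 5].

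**Lemma 1.** *For $z\in D(\partial\Psi)$, the unique minimizer of $|\eta+g(z)|_X$ over $\eta\in\partial\Psi(z)$ is $\kappa[z]-\nu^2\partial_x^2z$.*

**Proof.** By Fact 1, $\eta+g(z)=-\partial_x\varpi+\xi+e$, where $\xi\in\partial\mathcal K(z)$ and $e:=g(z)-\nu^2\partial_x^2z$.

On $F_j$ we have $e=g(h_j)$, the mean of $-\partial_x\varpi$ is $\theta_j/\ell_j$, and the mean of $\xi$ lies in $\partial I_{[-1,1]}(h_j)$. Jensen's inequality gives $\int_{F_j}|\eta+g(z)|^2\ge\ell_j(c_j+g(h_j))^2$.

On $G_j$ we have $\xi=0$ and $\int_{G_j}e\,\partial_x\varpi=0$. Indeed, $\partial_x\varpi=0$ a.e. on $\Sigma^\pm$, while on each plateau $e$ is constant and $\partial_x\varpi$ has mean zero. Thus $\int_{G_j}|\eta+g(z)|^2\ge\int_{G_j}e^2$.

The pair $\varpi[z],\lambda[z]$ attains all these bounds. Uniqueness follows from strict convexity. ∎

**Lemma 2.** *For each $R>0$ there are $\delta_R,C_R>0$, depending only on $R$ and $L$, with the following property. Let $z,z'\in D(\partial\Psi)$ satisfy $|\kappa[z]|_X,|\kappa[z']|_X\le R$ and*
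$$\Delta:=\big|\mathcal I(\kappa[z]-\kappa[z'])\big|_{L^1(\Omega)}\le\delta_R.$$
*Then $z$ and $z'$ have the same pattern. Suppose further that $\xi\in\partial\mathcal K(z)$ satisfies $\kappa[z]-\nu^2\partial_x^2z-\xi\in\partial\Phi(z)$, and that $\xi'$ is related to $z'$ in the same way. Then*
$$\sum_j\big(|a_j-a_j'|+|b_j-b_j'|+|c_j-c_j'|\big)\le C_R\big(\Delta+|\xi-\xi'|_{L^1(\Omega)}\big).$$

**Proof.** Put $Z:=\mathcal I(\kappa[z]-\kappa[z'])$. Since
$$|Z|^{3/2}\le\tfrac32\int_\Omega|Z|^{1/2}|\partial_xZ|\le3R\Delta^{1/2},$$
we can choose $\delta_R$ so that $|Z|\le1/4$. The case of two constants is immediate, so assume $n\ge n'$ and $n\ge2$. By (2.2),
$$(\operatorname{sgn}\theta_j)\int_{F_j}\kappa[z']\ge\tfrac12.\tag{2.3}$$
Thus $\kappa[z']$ takes both signs, and $z'$ is non-constant. For both functions, (2.2) also gives
$$\frac1{2L}\le|c_j|\le R^2,\qquad\ell_j\ge R^{-2},\qquad n\le2LR^2.\tag{2.4}$$

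By (2.3), each $F_j$ meets a facet $F'_{i(j)}$ of the same sign. Because the signs alternate, every such choice of $i(\cdot)$ is strictly increasing. Hence $n=n'$ and $i(j)=j$. The patterns therefore agree, and two facets $F_j,F_i'$ of the same sign meet only if $i=j$. Now (2.3) and (2.4) yield $|F_j\cap F_j'|\ge1/(2R^2)$.

By Fact 1, $m_j:=c_j\ell_j=\theta_j+\int_{F_j}\xi$. If $\theta_j>0$, then (2.1) and the preceding paragraph give $\int_{F_j}\xi=\int_{F_j\cup F_j'}\max\{\xi,0\}$, and likewise for $\xi'$. Using negative parts when $\theta_j<0$, we obtain in both cases
$$|m_j-m_j'|\le|\xi-\xi'|_{L^1(\Omega)}.$$
On $F_j\cap F_j'$ we have
$$Z(x)=\sum_{i<j}(m_i-m_i')+(c_j-c_j')(x-a_j')+c_j(a_j'-a_j).$$
This function is affine on an interval of length at least $1/(2R^2)$. Its slope and its values are therefore bounded by $C_R\Delta$. This estimates $c_j-c_j'$, and then $a_j-a_j'$ by (2.4). Finally, $b_j=a_j+m_j/c_j$. ∎

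## 3. Main Theorems

We work under the following assumptions.

- **(A1)** $\nu\ge0$ and $M\ge0$.
- **(A2)** $g\in C^1(\mathbb R)$. Only its values on $[-1,1]$ matter, so we take $|g'|\le C_g$ on $\mathbb R$.
- **(A3)** $w^{\rm ad}\in L^2(Q)$.
- **(A4)** $w_0\in D(\partial\Psi)$.

The weights $M_u>0$ and $M_w$ of [12] reduce to $M=M_uM_w$ after rescaling the control. The letter $C$ denotes positive constants that depend only on $L,T,\nu,M,g,w^{\rm ad}$ and $w_0$. A control is *locally optimal* if it minimizes $\mathcal J$ on a ball of $L^2(Q)$ centered at it. Global minimizers exist by the direct method.

The basic tool is a linear estimate.

**Key-Theorem.** *Let $k\in L^\infty(Q)$ with $\operatorname{ess\,inf}k>0$, and let $y_0\in X$ and $f\in L^2(Q)$. The weak solution of*
$$\partial_ty-\partial_x(k\,\partial_xy)=f\ \text{ in }Q,\qquad k\,\partial_xy=0\ \text{ at }x=\pm L,\qquad y(0)=y_0,$$
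*satisfies*
$$\int_Qk\,|\partial_xy|\,dx\,dt\le4L\big(|y_0|_{L^1(\Omega)}+|f|_{L^1(Q)}\big).$$

In Main Theorems 1–4 we assume (A1)–(A4), $u$ is any locally optimal control, and $w=Su$.

**Main Theorem 1 (No chattering).** *For every $t\in[0,T]$, the state $w(t)$ belongs to $D(\partial\Psi)$ and has at most $C$ facets, each of length at least $1/C$. There is a partition*
$$0=t_0<t_1<\dots<t_N=T,\qquad N\le C,$$
*such that, for each $i$, the pattern of $w(t)$ is the same for all $t\in(t_{i-1},t_i)$.*

**Main Theorem 2 (Motion of the facets).** *The partition and a countable set $\mathcal N$ can be chosen so that the following holds on each $J=(t_{i-1},t_i)$.*

*(I) The heights $h_j$ are Lipschitz, and their derivatives have variation at most $C$. The functions $a_j,b_j,c_j$ have variation at most $C$ on $J\setminus\mathcal N$.*

*(II) If $h_{j+1}-h_j$ tends to zero at an endpoint of $J$, then its one-sided derivative there has absolute value at least $1/C$.*

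*(III) The control has a representative with weak one-sided limits in $X$ at all times. For $t\in J\setminus\mathcal N$ it satisfies*
$$u(t)=h_j'(t)+c_j(t)+g(h_j(t))\quad\text{a.e. on }F_j(t).$$

**Main Theorem 3 (Creation forces a discontinuity).** *Let $t_*\in(0,T)$. Suppose that the patterns just before and just after $t_*$ are different, and that the later one has at least as many facets as the earlier one. Then*
$$\operatorname*{ess\,lim\,sup}_{t\to t_*}|u(t)-y|_X\ge1/C\qquad\text{for every }y\in X.$$

**Main Theorem 4 (The singular multiplier).** *Put $p:=-u$. Then $p\in L^\infty(0,T;X)$ and $\nu p\in L^2(0,T;Y)$. There are signed Radon measures $q,\mu$ on $\overline Q$, of total variation at most $C$, such that*
$$\int_Q\big(p\,\partial_t\varphi+\nu^2\partial_xp\,\partial_x\varphi+g'(w)p\varphi\big)+\langle\zeta^\circ,\varphi\rangle=M\int_Q(w-w^{\rm ad})\varphi,\tag{3.1}$$
$$\langle\zeta^\circ,\varphi\rangle=\int_{\overline Q}\partial_x\varphi\,dq+\int_{\overline Q}\varphi\,d\mu,$$
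*for all $\varphi\in C^1(\overline Q)$ with $\varphi(0,\cdot)=0$. If $\nu>0$, then $w$ and $\partial_xw$ are continuous on $\overline Q$, and*
$$\operatorname{spt}q\subset\{\partial_xw=0\},\qquad\operatorname{spt}\mu\subset\{|w|=1\}.$$

**Main Theorem 5 (Creation does occur).** *Let $\nu\ge0$, assume (A2), and let $g(0)=0$ and $w_0=0$. For every $m\in\mathbb N$ there are $M>0$ and $w^{\rm ad}\in C^\infty(\overline Q)$ with the following property. For every global minimizer $u$, there are at least $m$ times just before which the state is spatially constant and just after which it is not. At each of them the weak one-sided limits of $u$ differ. In particular, $\zeta^\circ\notin L^1(0,T;Y^*)$.*

**Remark 1 (Optimality is essential).** Choose a smooth, non-decreasing, non-constant $z$ with $|z|\le1$ and $\operatorname{spt}\partial_xz\subset\Omega$. Choose $\varpi\in C_c^\infty(\Omega;[0,1])$ equal to $1$ on $\operatorname{spt}\partial_xz$. For a smooth $\alpha:[0,T]\to[0,1]$, the function $\alpha(t)z(x)$ solves (AC) with
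$$u=\alpha'z-\partial_x\varpi-\nu^2\alpha\,\partial_x^2z+g(\alpha z).\tag{3.2}$$
This control is as smooth as $g$. If the zero set of $\alpha$ is a Cantor set, then the pattern fails to be locally constant at uncountably many times.

**Remark 2 (Scope).** If only $w_0\in D(\Psi)$, then $w(s)\in D(\partial\Psi)$ for a.e. $s$, and $u$ is locally optimal on $(s,T)$ for the initial value $w(s)$. Thus changes of pattern can accumulate only at $t=0$. We make no finiteness claim about plateaus or about times of contact with the obstacles. We do not treat control constraints or higher dimensions.

## 4. Proof of Key-Theorem

If smooth coefficients converge to $k$ a.e., with the same upper and lower bounds, then the solutions converge in $L^2(0,T;Y)$. We may therefore assume $k\in C^\infty(\overline Q)$. By Duhamel's formula and density, we may also assume $f=0$ and $y_0\in C_c^\infty(\Omega)$.

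Let $\omega$ be a smooth even probability density, supported in $[-1,1]$, non-increasing on $[0,1]$ and bounded by $1$. Put $\omega_\rho:=\rho^{-1}\omega(\cdot/\rho)$. The function $y_0*\omega_\rho$ is a superposition of translates of $\omega_\rho$, and it converges to $y_0$ in $X$. So it suffices to prove
$$\int_Qk|\partial_xy|\le\big(\sqrt{4L}+\sqrt\rho\big)^2\tag{4.1}$$
when $y_0=\omega_\rho(\cdot-x_0)$ and $[x_0-\rho,x_0+\rho]\subset\Omega$. In this case $y$ is smooth on $\overline Q$, $y\ge0$, and $\int_\Omega y=1$.

**Step 1: a pointwise bound.** We claim that
$$(|x-x_0|-\rho)\,y(t,x)\le1.\tag{4.2}$$
This is a continuum analogue of Häggström's bound for repeated pairwise averaging on $\mathbb Z$ [11], which suggested it.

Put $x_1:=x_0+\rho$ and $P:=\mathcal Iy-(x-x_1)y$ for $x\ge x_1$. Then $\partial_xP=-(x-x_1)\partial_xy$, and direct differentiation gives
$$\partial_tP=k\,\partial_x^2P+\Big(\partial_xk-\frac{2k}{x-x_1}\Big)\partial_xP\qquad(x>x_1).$$
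Moreover, $P(0,\cdot)=1$, $P(\cdot,x_1)\ge0$ and $\partial_xP(\cdot,L)=0$.

Suppose that $P+\varepsilon t$, with $\varepsilon>0$, has a negative minimum. It is attained where $t>0$ and $x_1<x\le L$. There $\partial_xP=0$, $\partial_x^2P\ge0$ and $\partial_tP\le-\varepsilon$, which contradicts the equation. Hence $P\ge0$, that is, $(x-x_1)y\le\mathcal Iy\le1$. Reflection gives (4.2).

**Step 2: a weighted total variation.** Put $\Lambda_\rho(c):=(\rho+\min\{2L,1/c\})^2$ for $c\ge0$, and take any $C^1$ function $\Lambda\ge\Lambda_\rho$. By (4.2),
$$\psi:=\Lambda(y)-(x-x_0)^2\ge0 .$$
Consider the nonnegative Lipschitz function $\mathcal E(t):=\int_\Omega\psi|\partial_xy|\,dx$. The time derivative of the integrand vanishes a.e. on $\{\partial_xy=0\}$.

Write $s:=k\,\partial_xy$, so that $\partial_ty=\partial_xs$. Let $(\alpha,\beta)$ be a component of $\{s(t,\cdot)\ne0\}$, and let $e$ be the sign of $s$ on it. Its contribution to $\mathcal E'(t)$ is
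$$\int_\alpha^\beta\big(\Lambda'(y)\,\partial_xs\,|\partial_xy|+e\psi\,\partial_x^2s\big)\,dx=\big[e\psi\,\partial_xs\big]_\alpha^\beta+2e\int_\alpha^\beta(x-x_0)\,\partial_xs\,dx,$$
since the terms containing $\Lambda'$ cancel on integration by parts. The function $es$ is positive in $(\alpha,\beta)$ and vanishes at both ends. So the boundary term is nonpositive, and the last term equals $-2\int_\alpha^\beta|s|$.

Summing over the components gives $\mathcal E'\le-2\int_\Omega|s|$ a.e. Since $y_0$ is unimodal and at most $1/\rho$,
$$\int_Q|s|\le\tfrac12\mathcal E(0)\le\tfrac12\int_\Omega\Lambda(y_0)|\partial_xy_0|\le\int_0^{1/\rho}\Lambda(c)\,dc .$$
Let $\Lambda$ tend to $\Lambda_\rho$ uniformly. Since $\int_0^\infty\min\{2L,1/c\}^2dc=4L$, Minkowski's inequality gives (4.1). ∎

## 5. Proof of Main Theorem 1

The controls that generate $w$ are the functions $\partial_tw+\eta+g(w)$, where $\eta\in L^2(Q)$ is a selection of $\partial\Psi(w)$. They form a convex set. By local optimality, $u$ is its unique element of least norm.

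By Fact 2, the squared norm of such a control differs from $|\eta+g(w)|_{L^2(Q)}^2$ by a quantity independent of $\eta$. This is the usual passage to an action functional; cf. [1, 2]. The pointwise minimizer in Lemma 1 is measurable in $t$, being the limit as $\sigma\downarrow0$ of the Yosida approximations $(\partial\Psi)_\sigma(w-\sigma g(w))$. Hence
$$u=\partial_tw+\kappa[w]-\nu^2\partial_x^2w+g(w)\qquad\text{for a.e. }t.\tag{5.1}$$

We now prepare four lemmas.

**Lemma 3.** *There are representatives of $u$ and $v:=\partial_tw$, and a map $\xi:[0,T]\to X$, with the following properties. Put $\eta:=u-v-g(w)$ and $\kappa:=\eta+\nu^2\partial_x^2w$.*

*(a) For every $t$, $\xi(t)\in\partial\mathcal K(w(t))$ and $\eta(t)-\xi(t)\in\partial\Phi(w(t))$.*

*(b) The functions $u(t),v(t),\xi(t),\nu^2\partial_x^2w(t)$ are bounded by $C$ in $X$. The functions $\nu\partial_xu,\nu\partial_xv$ are bounded by $C$ in $L^2(Q)$.*

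*(c) The maps $\mathcal Iu,\mathcal Iv,\mathcal I\kappa,\xi:[0,T]\to L^1(\Omega)$ have variation at most $C$.*

*(d) The function $|u|_X^2-2(u,v)$ agrees a.e. with a continuous function on $[0,T]$.*

**Proof.** *Step 1: regularization.* Let $\hat K\in C^2(\mathbb R)$ be convex and nonnegative, with zero set $[-1,1]$ and bounded second derivative. Put $K_\varepsilon:=\hat K'/\varepsilon$ and
$$W_\varepsilon(s):=\sqrt{s^2+\varepsilon^2}+\frac{\nu^2+\varepsilon}2s^2,\qquad\Phi_\varepsilon(z):=\int_\Omega W_\varepsilon(\partial_xz),\qquad\mathcal K_\varepsilon(z):=\frac1\varepsilon\int_\Omega\hat K(z),$$
with $D(\Phi_\varepsilon)=Y$. The functions $\Phi_\varepsilon$, $\mathcal K_\varepsilon$ and $\Psi_\varepsilon:=\Phi_\varepsilon+\mathcal K_\varepsilon$ converge to $\Phi$, $\mathcal K$ and $\Psi$ in the sense of Mosco. The lower bounds follow from $\Phi_\varepsilon\ge\Phi$ and $\mathcal K_\varepsilon\uparrow\mathcal K$. Constant sequences are recovery sequences in $Y$. For $\nu=0$ one also uses strict approximation in $BV$ by smooth functions with the same bounds.

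Fix $\eta_0\in\partial\Psi(w_0)$, and let $w_0^\varepsilon:=(\mathrm{Id}+\partial\Psi_\varepsilon)^{-1}(w_0+\eta_0)$. By Fact 3,
$$w_0^\varepsilon\to w_0,\qquad A_0^\varepsilon:=\partial\Psi_\varepsilon(w_0^\varepsilon)+g(w_0^\varepsilon)\to\eta_0+g(w_0),\qquad\Psi_\varepsilon(w_0^\varepsilon)\to\Psi(w_0).$$
Let $S_\varepsilon$ be the solution map for $\Psi_\varepsilon$ and $w_0^\varepsilon$. For bounded controls, the energy estimate bounds the states in $H^1(0,T;X)\cap L^\infty(0,T;BV(\Omega))$. Ascoli's theorem and Fact 3 then show that $\tilde u_\varepsilon\rightharpoonup\tilde u$ implies $S_\varepsilon\tilde u_\varepsilon\to S\tilde u$ in $C([0,T];X)$. The same continuity holds for fixed $\varepsilon$.

We use a variant of Barbu's adapted penalization [5] in which the state is penalized. On a closed ball where $u$ is optimal, let $u_\varepsilon$ minimize
$$\tilde u\mapsto\frac M2|S_\varepsilon\tilde u-w^{\rm ad}|_{L^2(Q)}^2+\frac12|\tilde u|_{L^2(Q)}^2+\frac12|S_\varepsilon\tilde u-w|_{L^2(Q)}^2 .$$
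Comparison with $u$ shows that any weak limit point $\tilde u$ satisfies $\mathcal J(\tilde u)+\frac12|S\tilde u-w|_{L^2(Q)}^2\le\mathcal J(u)$. So $S\tilde u=w$, and $\tilde u=u$ by the least norm property. The same comparison gives convergence of the norms. Therefore $u_\varepsilon\to u$ in $L^2(Q)$ and $w_\varepsilon:=S_\varepsilon u_\varepsilon\to w$ in $C([0,T];X)$. In particular, the ball constraint is inactive for small $\varepsilon$.

*Step 2: the adjoint state and its forward companion.* Put
$$k_\varepsilon:=W_\varepsilon''(\partial_xw_\varepsilon),\qquad f_\varepsilon:=M(w_\varepsilon-w^{\rm ad})+w_\varepsilon-w,$$
and define $\mathcal L_\varepsilon(t):Y\to Y^*$, with zero flux at $\pm L$, by
$$\mathcal L_\varepsilon y:=-\partial_x(k_\varepsilon\partial_xy)+\big(K_\varepsilon'(w_\varepsilon)+g'(w_\varepsilon)\big)y .$$
For fixed $\varepsilon$, the functions $W_\varepsilon'',K_\varepsilon',g'$ are bounded and continuous, and $W_\varepsilon''\ge\nu^2+\varepsilon$. Difference quotients of states thus solve uniformly parabolic linear equations whose coefficients converge boundedly in measure. So $S_\varepsilon$ is Gâteaux differentiable, and optimality gives $u_\varepsilon=-p_\varepsilon$, where
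$$-\partial_tp_\varepsilon+\mathcal L_\varepsilon p_\varepsilon=f_\varepsilon,\qquad p_\varepsilon(T)=0 .\tag{5.2}$$
In particular, $u_\varepsilon\in H^1(0,T;Y^*)\cap C([0,T];X)$.

Extend $w_\varepsilon$ by $w_0^\varepsilon$, and $u_\varepsilon$ by $A_0^\varepsilon$, to negative times. Take backward difference quotients of the state equation with step $\tau$. Their right-hand sides are the sum of $\tau^{-1}\chi_{(0,\tau)}(u_\varepsilon(0)-A_0^\varepsilon)$ and a term converging to $\partial_tu_\varepsilon$ in $L^2(0,T;Y^*)$. The quotients are therefore bounded in $L^\infty(0,T;X)\cap L^2(0,T;Y)$. In the limit, $v_\varepsilon:=\partial_tw_\varepsilon$ solves
$$\partial_tv_\varepsilon+\mathcal L_\varepsilon v_\varepsilon=-\partial_tp_\varepsilon,\qquad v_\varepsilon(0)=-p_\varepsilon(0)-A_0^\varepsilon .$$
Consequently, $r_\varepsilon:=p_\varepsilon+2v_\varepsilon$ solves
$$\partial_tr_\varepsilon+\mathcal L_\varepsilon r_\varepsilon=f_\varepsilon,\qquad r_\varepsilon(0)=-p_\varepsilon(0)-2A_0^\varepsilon .\tag{5.3}$$
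The pair (5.2)–(5.3) expresses the time-reversal symmetry of gradient flow actions, which is familiar from Schrödinger problems [10].

*Step 3: uniform estimates.* Since $|w|\le1$, we have $|f_\varepsilon|_{L^2(Q)}\le C$ for small $\varepsilon$. Take first $y=p_\varepsilon$ and then $y=r_\varepsilon$. Test the equation with $y$, and then with $y/\sqrt{y^2+\sigma}$, letting $\sigma\downarrow0$. This gives
$$|y|_{C([0,T];X)}+\nu|\partial_xy|_{L^2(Q)}+|K_\varepsilon'(w_\varepsilon)y|_{L^1(Q)}\le C.\tag{5.4}$$
Move the zeroth-order terms to the right-hand side. The Key-Theorem, with time reversed for $p_\varepsilon$, yields
$$|k_\varepsilon\partial_xy|_{L^1(Q)}\le C.\tag{5.5}$$
Integrating the equation in $x$ now gives $|\partial_t\mathcal Iy|_{L^1(Q)}\le C$. These bounds pass to $v_\varepsilon=(r_\varepsilon-p_\varepsilon)/2$. In particular, $\xi_\varepsilon:=K_\varepsilon(w_\varepsilon)$ satisfies $|\partial_t\xi_\varepsilon|_{L^1(Q)}\le C$.

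By continuity of $u_\varepsilon,v_\varepsilon$ and closedness of $\partial\Psi_\varepsilon$, the identity
$$\partial\Phi_\varepsilon(w_\varepsilon)+\xi_\varepsilon=u_\varepsilon-v_\varepsilon-g(w_\varepsilon)$$
holds at every time. Also,
$$(\partial\Phi_\varepsilon(w_\varepsilon),\xi_\varepsilon)=\int_\Omega W_\varepsilon'(\partial_xw_\varepsilon)\,K_\varepsilon'(w_\varepsilon)\,\partial_xw_\varepsilon\ge0 .$$
Hence $\xi_\varepsilon(t)$ and $\partial\Phi_\varepsilon(w_\varepsilon(t))=-k_\varepsilon\partial_x^2w_\varepsilon(t)$ are bounded by $C$ in $X$. So is $\nu^2\partial_x^2w_\varepsilon(t)$.

*Step 4: the limit.* Apply Helly's theorem to the pairings with a countable family in $C_c^\infty(\Omega)$ that is dense in $X$. Along a subsequence, $u_\varepsilon(t),v_\varepsilon(t),\xi_\varepsilon(t)$ converge weakly for every $t$. The limits define $u(t),v(t),\xi(t)$.

Fact 3 gives (a). Lower semicontinuity gives (b) and (c), where for $\kappa$ we use $\mathcal I\kappa=\mathcal I(u-v-g(w))+\nu^2\partial_xw$.

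Finally, $\mathcal L_\varepsilon$ is symmetric, so $\frac d{dt}(p_\varepsilon,r_\varepsilon)=-2(f_\varepsilon,v_\varepsilon)$. Thus $(p_\varepsilon,r_\varepsilon)=|u_\varepsilon|_X^2-2(u_\varepsilon,v_\varepsilon)$ is bounded in $H^1(0,T)$. The strong convergence of $u_\varepsilon$ in $L^2(Q)$ gives (d). ∎

For an interval $J$, let $V(J)$ be the sum of the variations on $J$ of the four maps in Lemma 3(c). By (5.1), the set
$$\mathcal G:=\{t\in(0,T):\kappa(t)=\kappa[w(t)]\}$$
has full measure.

At any time $t$ at which $w(t)$ is non-constant, Lemma 3(a), Fact 1 and (2.1) give $|\int_{F_j}\kappa(t)|\ge1$. Since $|\kappa(t)|_X\le C$, all facets have length at least some $\ell_*=1/C$. This proves the first sentence of Main Theorem 1.

**Lemma 4.** *There is $\delta_1=1/C$ such that the following holds for every open interval $J\subset(0,T)$ with $V(J)\le\delta_1$.*

*(a) The pattern $(\theta_1,\dots,\theta_n)$ is constant on $J\cap\mathcal G$. The functions $a_j,b_j,c_j$ have variation at most $CV(J)$ on this set.*

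*(b) The heights extend from $J\cap\mathcal G$ to Lipschitz functions $h_j$ on $\overline J$, and $h_j'$ has variation at most $CV(J)$ on $J$.*

*(c) The functions $d_j:=(\operatorname{sgn}\theta_{j+1})(h_{j+1}-h_j)$, $1\le j<n$, are nonnegative. If they are all positive at some $t\in\overline J$, then $w(t)$ has the pattern in (a) and the heights $h_j(t)$.*

**Proof.** Part (a) follows from Lemmas 2 and 3.

Decrease $\delta_1$ so that the endpoints oscillate by at most $\ell_*/8$ on $J\cap\mathcal G$. Then there are fixed open intervals $E_j$, of length $\ell_*/2$, contained in $F_j(t)$ for all $t\in J\cap\mathcal G$. Take $\phi_j\in C_c^1(E_j)$ with $\int\phi_j=1$ and $|\partial_x\phi_j|\le C$. Then $h_j(t):=(w(t),\phi_j)$ extends the height, and $h_j'=-(\mathcal Iv,\partial_x\phi_j)$. This proves (b).

The map $w$ is continuous in $X$. So for every $t\in\overline J$, the function $w(t)$ is constant on each $E_j$, on $(-L,\sup E_1)$ and on $(\inf E_n,L)$. It is also monotone, in the direction prescribed by the pattern, on the convex hull of $E_j\cup E_{j+1}$. This proves (c). ∎

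**One-sided limits.** Fix $t_*\in[0,T]$ and an available side $\pm$, and write $w_*:=w(t_*)$. Lemma 4 applies to a sufficiently short open interval adjacent to $t_*$ on that side. As $t\to t_*\pm$ in $\mathcal G$, the facets converge to intervals $F_j^\pm=(a_j^\pm,b_j^\pm)$ of length at least $\ell_*$, and $c_j\to c_j^\pm$. Hence
$$\varpi[w(t)]\to\varpi^\pm\ \text{in }Y,\qquad\lambda[w(t)]\to\lambda^\pm\ \text{and}\ \kappa(t)\to\kappa^\pm\ \text{in }X.\tag{5.6}$$
By lower semicontinuity of the total variation, $\varpi^\pm$ satisfies (1.1) for $w_*$. Moreover, $\lambda^\pm\in\partial\mathcal K(w_*)$ and $\lambda^\pm\partial_x\varpi^\pm\le0$.

By Lemma 3, the weak one-sided limits $u^\pm,v^\pm,\eta^\pm$ exist, and
$$\eta^\pm=\kappa^\pm-\nu^2\partial_x^2w_*\in\partial\Psi(w_*),\qquad u^\pm=v^\pm+\eta^\pm+g(w_*),\qquad\frac{w(t)-w_*}{t-t_*}\rightharpoonup v^\pm.\tag{5.7}$$
On any compact subinterval of $F_j^\pm$ we have $w(t)=h_j(t)$ for $t$ near $t_*$ on the chosen side. Therefore
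$$v^\pm=h_j'(t_*\pm),\qquad u^\pm=h_j'(t_*\pm)+c_j^\pm+g(h_j(t_*))\qquad\text{on }F_j^\pm.\tag{5.8}$$

The next lemma is a condition of Weierstrass type.

**Lemma 5.** *Let $\eta^*\in\partial\Psi(w_*)$ and $\beta:=\pm(\eta^\pm-\eta^*,v^\pm)$. Then $\beta\ge0$, and*
$$|\eta^\pm+g(w_*)|_X^2-|\eta^*+g(w_*)|_X^2\le2\beta+C\sqrt\beta .$$

**Proof.** Put
$$B(t):=\Psi(w(t))-\Psi(w_*)-(\eta^*,w(t)-w_*)\ge0,$$
and define $B^\pm$ in the same way with $\eta^\pm$ in place of $\eta^*$. For $t\in\mathcal G$ on the chosen side,
$$0\le B^\pm(t)\le(\eta(t)-\eta^\pm,w(t)-w_*)=(\kappa(t)-\kappa^\pm,w(t)-w_*)+\nu^2|\partial_x(w(t)-w_*)|_X^2 .$$
The first term on the right is $o(|t-t_*|)$, by (5.6) and the Lipschitz continuity of $w$. So is the second, because $\nu\partial_xv\in L^2(Q)$. By continuity of $B^\pm$, the restriction to $\mathcal G$ can be dropped. With (5.7), we obtain
$$B(t_*\pm\tau)=\beta\tau+o(\tau).\tag{5.9}$$
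In particular, $\beta\ge0$.

Let $J_\tau$ be the interval between $t_*$ and $t_*\pm\tau$. Define $\hat u:=v+\eta^*+g(w)$ on $J_\tau$, and $\hat u:=u$ elsewhere. Let $\hat w:=S\hat u$, with corresponding selection $\hat\eta\in\partial\Psi(\hat w)$, and put $e:=\hat w-w$. The subgradient inequalities at $\hat w$ and at $w_*$ give
$$(\hat\eta,e)\ge\Psi(\hat w)-\Psi(w)\ge(\eta^*,e)-B .$$
Using this on $J_\tau$, and monotonicity elsewhere, we find
$$\tfrac12\tfrac d{dt}|e|_X^2\le\chi_{J_\tau}B+C_g|e|_X^2 .$$
So $\sup_t|e|_X\le C(\int_{J_\tau}B)^{1/2}$. Since $|w|,|\hat w|\le1$, the tracking term changes by at most $C(\int_{J_\tau}B)^{1/2}$.

By Fact 2, $B'=(\eta-\eta^*,v)$. Hence, on $J_\tau$,
$$|u|_X^2-|\hat u|_X^2=|\eta+g(w)|_X^2-|\eta^*+g(w)|_X^2+2B' .$$
For small $\tau$, local optimality gives $\mathcal J(u)\le\mathcal J(\hat u)$, and thus
$$\int_{J_\tau}\big(|\eta+g(w)|_X^2-|\eta^*+g(w)|_X^2\big)\,dt\le2B(t_*\pm\tau)+C\Big(\int_{J_\tau}B\Big)^{1/2}.$$
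Divide by $\tau$ and let $\tau\downarrow0$, using (5.9) and weak lower semicontinuity of the norm. ∎

**Lemma 6.** *There is $\gamma=1/C$ such that, on either side of any $t_*$, the equality $d_j(t_*)=0$ implies $\pm d_j'(t_*\pm)\ge\gamma$.*

**Proof.** For $t\in\mathcal G$ on that side, the values of $w(t)$ on $(a_j(t),b_{j+1}(t))$ lie between $h_j(t)$ and $h_{j+1}(t)$. Hence $w_*$ is constant on $(a_j^\pm,b_{j+1}^\pm)$.

This interval contains the component $U$ of $\{\varpi^\pm\ne0\}$ that contains the $j$-th gap. Therefore $\varpi^\pm\chi_{\Omega\setminus U}$ also satisfies (1.1) for $w_*$, and
$$\eta^*:=\eta^\pm+\chi_U\,\partial_x\varpi^\pm\in\partial\Psi(w_*).$$
On $U$ the function $g(w_*)$ is constant and $\lambda^\pm\partial_x\varpi^\pm\le0$. Also, $\int_U\partial_x\varpi^\pm=0$ and $\int_U|\partial_x\varpi^\pm|=2$. It follows that
$$|\eta^\pm+g(w_*)|_X^2-|\eta^*+g(w_*)|_X^2=\int_U\Big(|\partial_x\varpi^\pm|^2-2\big(\lambda^\pm+g(w_*)\big)\partial_x\varpi^\pm\Big)\ge\frac2L .$$
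By (5.8), $\beta=\mp\int_Uv^\pm\partial_x\varpi^\pm=\pm d_j'(t_*\pm)$. Lemma 5 gives $2/L\le2\beta+C\sqrt\beta$, which bounds $\beta$ from below. ∎

**Proof of Main Theorem 1.** By Lemma 4(b), we can choose $\delta=1/C\le\delta_1$ so that $V(J)\le\delta$ makes the variation of each $d_j'$ on $J$ smaller than $2\gamma$.

Partition $[0,T]$ at the points $\sup\{t:V([0,t])\le i\delta\}$, $i=0,1,\dots$. This gives at most $V([0,T])/\delta+2\le C$ open intervals $J$, each with $V(J)\le\delta$.

If some $d_j$ vanished at a point of such an interval, then by Lemma 6 its derivative would jump there by at least $2\gamma$. This is impossible. So every $d_j$ is positive throughout $J$, and Lemma 4(c) completes the proof. ∎

## 6. Proof of Main Theorem 2

We use the partition just constructed. Let $\mathcal N$ be the countable set of times at which one of the maps in Lemma 3(c) is discontinuous.

Take $t_*\in(0,T)\setminus\mathcal N$. Then $\eta^+=\eta^-=\eta(t_*)$ and $v^+=v^-$. For any $\eta^*\in\partial\Psi(w_*)$, the two values of $\beta$ in Lemma 5 are opposite and nonnegative, so both vanish. Hence $\eta(t_*)$ minimizes $|\eta+g(w_*)|_X$ over $\partial\Psi(w_*)$. By Lemma 1, $t_*\in\mathcal G$.

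Assertion (I) now follows from Lemma 4, and (II) follows from Lemma 6. For $t_*\notin\mathcal N$ we have $u(t_*)=u^+$ and $\kappa[w_*]=\kappa^+$. The second identity shows that $F_j(t_*)=F_j^+$ and $c_j(t_*)=c_j^+$. Thus (III) follows from (5.8). ∎

## 7. Proof of Main Theorem 3

Fix $y\in X$, and let $\omega$ be the essential upper limit in the statement. Then $|u^\pm-y|_X\le\omega$. Hence $|u^+-u^-|_X\le2\omega$, and the essential upper limit of $|u(t)-u^+|_X$ is at most $2\omega$. Put $\phi:=\varpi^+-\varpi^-$. We bound $-(u^+,\partial_x\phi)$ from above and from below.

**Step 1: the upper bound.** Let $t\to t_*$ from both sides in Lemma 3(d). This gives $|(u^+,v^+-v^-)|\le C\omega$. By (5.7),
$$|(u^+,\kappa^+-\kappa^-)|\le C\omega .$$
Suppose that $\lambda^\pm\ne0$ on $F_j^\pm$. Then $\lambda_j(t)\ne0$ for $t\in\mathcal G$ near $t_*$ on that side. There $|h_j|\equiv1$, and $c_j+g(h_j)=0$ by (2.2). So $u^\pm=0$ on $F_j^\pm$, by (5.8). We conclude that $(u^\pm,\lambda^\pm)=0$.

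Since $\kappa^+-\kappa^-=-\partial_x\phi+\lambda^+-\lambda^-$ and $|\lambda^-|_X\le|\kappa^-|_X\le C$, we obtain
$$|(u^+,\partial_x\phi)|\le C\omega.\tag{7.1}$$

**Step 2: the lower bound.** The function $\phi$ is piecewise affine and vanishes at $\pm L$. Let $U$ be a component of $\{\phi>0\}$. Both $\varpi^+$ and $\varpi^-$ satisfy (1.1) for $w_*$, so $w_*$ is constant on $U$. By (5.7), $u^+-v^+-\kappa^+$ is constant there too.

On $U$ we have $\varpi^+>-1$. So $U$ meets no falling gap of the right limit configuration, and $\kappa^+$ is non-decreasing on $U$. By (5.6), $w(t)$ is non-decreasing on any compact subinterval of $U$ when $t\in\mathcal G$ is slightly larger than $t_*$. By (5.7), $v^+$ is then non-decreasing on $U$ as well. Therefore
$$-\int_Uu^+\partial_x\phi\ge\int_U\phi\,|D\kappa^+| .$$
On components of $\{\phi<0\}$ all monotonicities are reversed. Summing over the components gives
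$$-(u^+,\partial_x\phi)\ge\int_\Omega|\phi|\,|D\kappa^+|.\tag{7.2}$$

Let $n^\pm$ be the numbers of facets on the two sides. The hypothesis gives $n^+\ge n^-$ and $n^+\ge2$. Suppose that $|\phi(b_j^+)|<1$ for every $j<n^+$. Then $\varpi^-$ has the same alternating signs as $\varpi^+$ at these $n^+-1$ points. But $\{\varpi^-\ne0\}$ has exactly $n^--1$ components. This forces $n^-=n^+$ and equality of the patterns, contrary to the hypothesis.

So $|\phi(b_j^+)|\ge1$ for some $j<n^+$. At that point $\kappa^+$ jumps by at least $|c_j^+|\ge1/(2L)$. Now (7.1) and (7.2) give $C\omega\ge1/(2L)$. ∎

## 8. Proof of Main Theorem 4

The regularity of $p$ is contained in Lemma 3(b). By (5.4) and (5.5), the functions
$$q_\varepsilon:=(k_\varepsilon-\nu^2)\,\partial_xp_\varepsilon,\qquad\mu_\varepsilon:=K_\varepsilon'(w_\varepsilon)\,p_\varepsilon$$
are bounded by $C$ in $L^1(Q)$. Along a subsequence they converge weakly-$*$ to measures $q$ and $\mu$ on $\overline Q$. Passing to the limit in the weak form of (5.2) gives (3.1).

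Now let $\nu>0$. The states $w_\varepsilon(t)$ are uniformly bounded in $H^2(\Omega)$ and converge uniformly in $X$. By interpolation, $w_\varepsilon\to w$ in $C([0,T];C^1(\overline\Omega))$.

On compact subsets of $\{\partial_xw\ne0\}$, it follows that $k_\varepsilon-\nu^2\to0$ uniformly. Since $\partial_xp_\varepsilon$ is bounded in $L^2(Q)$, the measure $q$ vanishes on this relatively open set. On compact subsets of $\{|w|<1\}$, we have $\mu_\varepsilon=0$ for small $\varepsilon$. ∎

## 9. Proof of Main Theorem 5

Divide $(0,T)$ into $2m$ equal consecutive intervals $J_1,\dots,J_{2m}$. Take $z$, $\varpi$ and $\alpha$ as in Remark 1. Require that $\alpha$ vanish on the odd intervals and not vanish identically on any even one. Put $w^{\rm ad}:=\alpha z$.

Let $\bar u$ be given by (3.2), with $\partial_x\varpi$ replaced by $\chi_{\{\alpha>0\}}\partial_x\varpi$. Then $S\bar u=w^{\rm ad}$. Since $g(0)=0$, we can make $|\bar u|_{L^2(Q)}$ as small as we wish, by first shrinking the support of $\alpha$ and then its amplitude. Every global minimizer $u$, with state $w$, satisfies
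$$M|w-w^{\rm ad}|_{L^2(Q)}^2+|u|_{L^2(Q)}^2\le|\bar u|_{L^2(Q)}^2.\tag{9.1}$$

Testing (AC) with $w$ gives $|w|_{L^2(Q)}\le Te^{C_gT}|u|_{L^2(Q)}$. Testing it with $\eta$, and using $\Psi(w_0)=0$, gives
$$|\eta|_{L^2(Q)}\le|u-g(w)|_{L^2(Q)}\le\big(1+C_gTe^{C_gT}\big)|\bar u|_{L^2(Q)} .$$
If $t\in\mathcal G$ and $w(t)$ is non-constant, then
$$|\eta(t)|_X^2\ge\sum_jc_j^2\ell_j\ge\sum_j\frac1{\ell_j}\ge\frac2L .$$
We can therefore fix $\alpha$, independently of $M$, so that $w(t)$ is non-constant only on a set of measure less than $T/(2m)$. In particular, $w(t)$ is constant on a subset of positive measure of each odd interval.

Next choose $M$ large. By (9.1), $w(t)$ is then non-constant on a subset of positive measure of each even interval. By Main Theorem 1, the interior of each $\overline{J_{2i-1}\cup J_{2i}}$ contains a time $t_*$ with $n^-=1<n^+$.

At such a time, $u^-$ is constant on $\Omega$, by (5.8). The state $w_*$ is constant too, so $d_1(t_*)=0$ on the right side. By (5.8) and Lemma 6, the values of $u^+$ on $F_1^+$ and $F_2^+$ differ by
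$$d_1'(t_*+)+|c_1^+|+|c_2^+|>0 .$$
Thus $u^+\ne u^-$.

If $\zeta^\circ$ belonged to $L^1(0,T;Y^*)$, then (3.1) would give $p\in W^{1,1}(0,T;Y^*)$. This contradicts $u^+\ne u^-$. ∎
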